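\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hmu}{\widehat{\mu}}

\begin{document}
\begin{center}
{\LARGE\bf The memory needed by symmetric\\[0.5ex] estimates of low bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Withers and Nadarajah estimate a function of means with bias
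$O(n^{-p})$ from a fixed number of sample moments. We ask how far that number can
be reduced. We consider an analytic function of finitely many means of one bounded
sample, and all symmetric estimates that can be computed in one pass with $r$ real
registers depending continuously on the data. Their variance is not restricted.
Bias is measured uniformly over all distributions whose mean vector lies in a given
compact set. We prove that the least bias either has exact order $n^{-e_r}$ for an
integer $e_r$, or is smaller than every power of $1/n$. The exponent is found by
linear algebra from the Withers--Nadarajah corrections, and $r$ running sums attain
it. Bias $O(n^{-p})$ needs exactly $2p$ registers for a standard deviation or a
ratio of means, and $p(2p+3)$ for a correlation. For a nonpolynomial function of
one mean, $r\le e_r\le 2r$. The Withers--Nadarajah value $e_r=r$ is optimal unless
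the function is an exponential polynomial, while the geometric mean has $e_r=2r$.
For a function of one mean on $[0,1]$ estimated from the first $p$ sample moments,
we also find the sharp constant.

\medskip\noindent
{\bf AMS Subject Classifications:}~~Primary 62G05; Secondary 62G20, 68Q17.

\medskip\noindent
{\bf Keywords and Phrases:}~~Bias reduction; Borsuk--Ulam theorem; Correlation;
Geometric mean; Lower bounds; Ratio of means; Standard deviation; Summary
statistics; von Mises derivatives.

\section{Introduction and summary}

Let $\hF$ be the empirical distribution of a random sample $X_1,\ldots,X_n$ from
$F$, and let
\[
T(F)=g(\mu(F)),\qquad \mu(F)=\int h\,dF,
\]
be a function of finitely many means. Withers and Nadarajah (2010), referred to
below as WN, construct functionals $T_0=T,T_1,T_2,\ldots$ such that
\begin{equation}\label{Tnp}
T_{np}(\hF)=\sum_{i=0}^{p-1}n^{-i}T_i(\hF)
\end{equation}
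has bias $O(n^{-p})$; see also Withers and Nadarajah (2008). They stress that it
takes only $O(n)$ operations. For a function of means the reason is that
(\ref{Tnp}) uses only the sample moments of $h$ up to order $p$, which can be
accumulated in one pass. Each further order costs more sums: (\ref{Tnp}) uses $p$
of them for a function of one mean, and $2p$ for a standard deviation. In this
paper we determine how many are really needed. The same question arises when only
a summary of the sample, such as its mean and standard deviation, has been
published.

Later work on higher order bias reduction includes Jiao and Han (2020) for the
binomial model, Zhou {\it et al.} (2021) and Chang and Kuchibhotla (2026) for means
of high dimension, and Sch\"afer (2024) for the iterated bootstrap. None of these
limits what may be remembered about the sample. Work on estimation with limited
memory, surveyed by Berg {\it et al.} (2024), usually counts bits or states and
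bounds the risk; see Wu {\it et al.} (2026) for recent results on the mean. The
closest result we know of is that of Wagstaff {\it et al.} (2022): $n$ continuous
sums are needed to approximate every continuous symmetric function of $n$ real
variables uniformly. We know of no earlier lower bound on the order of the bias in
terms of the dimension of the summary.

Such a bound does not follow from a bound on uniform approximation, because an
estimate of low bias need not be close to (\ref{Tnp}). For example, if the data are
zeros and ones with mean $\mu\in(0,1)$, then $\prod_l(1-2X_l)$ equals $\pm1$ but has
the exponentially small mean $(1-2\mu)^n$. We must allow for estimates containing
such terms, however large.

Throughout, the data lie in a compact box, $h$ is continuously differentiable and
$g$ is analytic. Estimates are symmetric in the data, and registers depend
continuously on the data. Bias is measured uniformly over all $F$, discrete ones
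included, with $\mu(F)$ in a compact set. Section 2 makes this precise and gives a
generating function for the $T_i$.

Section 3 contains the main tool. If an estimate cannot tell two small sets of
observations apart, then its expectation satisfies an exact partial differential
equation. We show that this equation turns a bound on the bias into a bound on a
von Mises derivative of $T_{np}$.

Section 4 finds the least bias $\beta_n(r)$ attainable with $r$ registers. Either
$\beta_n(r)\asymp n^{-e_r}$ for an integer $e_r$, or $\beta_n(r)=O(n^{-p})$ for all
$p$. The least number $R_p$ of registers that gives bias $O(n^{-p})$ is the
codimension of an explicit linear space. If the registers may not depend on $n$,
then the sums on which (\ref{Tnp}) depends are always minimal in number.

Section 5 treats a nonpolynomial function of one mean. Here (\ref{Tnp}) gives bias
$O(n^{-r})$ from $r$ sums. This order cannot be improved unless $g$ is an
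exponential polynomial. It can never be improved beyond $n^{-2r}$, and $n^{-2r}$ is
attained for $g(\mu)=e^\mu$. For data in $[0,1]$, we also find the best constant
attainable from the first $p$ sample moments.

Section 6 gives examples, most of them from WN. They include the following.
\begin{center}
\begin{tabular}{||l|c||}
\hline
$T(F)$ & $R_p$\\
\hline
geometric mean & $\lceil p/2\rceil$\\
inverse or logarithm of a mean & $p$\\
ratio of the means of a bivariate distribution & $2p$\\
standard deviation, or mean over standard deviation & $2p$\\
correlation & $p(2p+3)$\\
product of the means of a $d$-variate distribution & $\sum_{k=1}^p\binom dk$\\
\hline
\end{tabular}
\end{center}
Appendices A and B prove two lemmas used in Sections 2 and 5.

\section{Notation and a generating function for the corrections}

The following assumptions hold throughout. The sample space $K$ is a compact box
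with nonempty interior in a Euclidean space. The map $h:K\to\R^d$ is continuously
differentiable, and $1,h_1,\ldots,h_d$ are linearly independent. The function $g$
is real analytic on an open convex set $V\subset\R^d$. The set $B\subset V$ is
compact, and its interior $B^\circ$ contains $\mu(F)$ for some $F$ on $K$. Set
\[
\cF=\{F\mbox{ on }K:\ \mu(F)\in B\},\qquad \hmu=\mu(\hF),
\]
and fix a compact convex set $B'\subset V$ with $B$ in its interior.

An {\it estimate} is a bounded Borel function $A:K^n\to\R$ that is symmetric in its
arguments. Its bound may depend on $n$ in any way. Put
\[
{\rm bias}(A)=\sup_{F\in\cF}|E_FA-T(F)|.
\]
We say that $A$ {\it uses $r$ registers} if for each $m\le n$ there is a continuous
map $\Phi_m:K^m\to\R^r$ such that
\begin{equation}\label{reg}
\Phi_m(x)=\Phi_m(x')\quad\mbox{implies}\quad
A(x,y)=A(x',y)\ \mbox{ for all }y\in K^{n-m}.
\end{equation}
Here $\Phi_m$ is the content of the memory after $m$ observations, and it may
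depend on $n$. The definition covers every symmetric estimate computed in one pass
with continuous updates of $r$ real numbers. In particular it covers the
{\it sum estimates}
\begin{equation}\label{sum}
A=H\Big(n^{-1}\sum_{l=1}^n\psi(X_l)\Big),
\end{equation}
where $\psi:K\to\R^r$ is continuous and $H$ is bounded and Borel. Let $\beta_n(r)$
be the infimum of ${\rm bias}(A)$ over the estimates that use $r$ registers. Let
$R_p$ be the least $r$ with $\beta_n(r)=O(n^{-p})$. Let $R_p^0$ be the least $r$ for
which bias $O(n^{-p})$ is attainable with maps $\Phi_m$ that do not depend on $n$.

We write $\eps$ both for $1/n$ and for an indeterminate. A formal series is
$O(\eps^j)$ if its terms of degree less than $j$ vanish. Positive constants $c,C$
may change from line to line, but never depend on $n$ or $A$.

Let $\partial$ denote the gradient. The coefficient of $\eps^i$ in
$\prod_{l=0}^{k-1}(1-l\eps)^{-1}$ is a polynomial $c_i(k)$ in $k$, as one sees by
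taking logarithms. For a finite signed measure $\nu$ on $K$ and a distribution $F$,
define operators on functions of $\mu$ by
\[
\cN_\eps=\sum_{i\ge0}\eps^ic_i(\mu\cdot\partial),\quad
M_k[\nu]=\int(h(x)\cdot\partial)^k\,d\nu(x),\quad
\cQ_F=\exp\Big\{\sum_{k\ge2}\frac{(-\eps)^{k-1}}{k}M_k[F]\Big\}.
\]
The last two have constant coefficients. Put $g_\eps=\cN_\eps g$, and define the
$T_i$ by the formal identity
\begin{equation}\label{gen}
\sum_{i\ge0}\eps^iT_i(F)=(\cQ_Fg_\eps)(\mu(F)).
\end{equation}
Thus $T_0=T$, and for $i\ge1$
\begin{equation}\label{top}
T_i(F)=\frac{(-1)^i}{i+1}\big(M_{i+1}[F]g\big)(\mu(F))
+\mbox{a function of the moments of $h$ of order}\le i.
\end{equation}
Let $T_{i,F}(x)$ be the first von Mises derivative of $T_i$. Let $\cM$ be the space
of finite signed measures on $K$ of total mass zero. Operators with constant
coefficients commute, so differentiating (\ref{gen}) in the direction $\nu\in\cM$
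gives
\begin{equation}\label{der}
\sum_{i\ge0}\eps^i\int T_{i,F}\,d\nu
=\Big(\cQ_F\sum_{k\ge1}\frac{(-\eps)^{k-1}}{k}M_k[\nu]\,g_\eps\Big)(\mu(F)).
\end{equation}

We also need distributions with finite support. Given $z_0,\ldots,z_L\in K$, not
necessarily distinct, put
\[
F_t=\sum_{j=0}^Lt_j\delta_{z_j},\qquad t=(t_1,\ldots,t_L),\qquad
t_0=1-\sum_{j=1}^Lt_j,
\]
where $t$ lies in the open simplex $\{t_0,\ldots,t_L>0\}$. A sample from $F_t$ is
obtained by drawing independent {\it labels}, equal to $j$ with probability $t_j$.
Let $\widehat t$ be the vector of relative frequencies of the labels $1,\ldots,L$.
Let $\iota_1,\ldots,\iota_L$ be the unit vectors of $\R^L$, and let $\iota_0=0$.

\begin{lemma}\label{L:basic}
{\rm (a)} For each $p\ge1$, the estimate equal to $T_{np}(\hF)$ when $\hmu\in B'$
and to zero otherwise has bias $O(n^{-p})$, uniformly on $\cF$.

{\rm (b)} There is a series $U_\eps=\sum_i\eps^iU_i$ of differential operators on
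$\R^L$ with polynomial coefficients, depending only on $L$, with $U_0$ the identity
and with the following property. If $P(t)$ is a polynomial of degree $k$, then
$U_\eps P$ is a polynomial of degree at most $k$ with coefficients rational in
$\eps$. For $n\ge k$, $(U_{1/n}P)(\widehat t\,)$ is the unique symmetric unbiased
estimate of $P(t)$ from $n$ labels.

{\rm (c)} If $\tau(t)=T(F_t)$, then $T_i(F_t)=(U_i\tau)(t)$ wherever
$\mu(F_t)\in V$.
\end{lemma}

The proof is in Appendix A. The recursion (1.2) of WN says that all coefficients in
the expansion of the bias of $\sum_in^{-i}T_i(\hF)$ vanish. So, by (a), our $T_i$
are those of WN. The lemma is a convenient form of known material. It rests on the
theory of unbiased estimates of polynomial functionals (Halmos, 1946), whose link
with bias correction is used by WN, Zhou {\it et al.} (2021) and Sch\"afer (2024).

\section{A differential equation for the expectation}

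Let $a=(a_1,\ldots,a_m)$ and $a'=(a'_1,\ldots,a'_m)$ be two lists of labels, where
$m\le n$. We say that they {\it collide} for $A$ if
\[
A(z_{a_1},\ldots,z_{a_m},y)=A(z_{a'_1},\ldots,z_{a'_m},y)
\quad\mbox{for all }y\in K^{n-m}.
\]
Put $\bar a=\sum_l\iota_{a_l}$ and $\eta=\bar a-\bar a'$. Let $\partial_\eta$ be the
derivative with respect to $t$ in the direction $\eta$.

\begin{lemma}\label{L:pde}
Fix $L$, $a$, $a'$ and $p\ge1$. There are differential operators $\cD_\eps$ and
$\cE_\eps$ on $\R^L$, depending only on these data, with the following properties.
Their orders are bounded. Their coefficients are polynomials in $t$ whose
coefficients are rational in $\eps$, with no pole in $[0,1/m]$. Also
$\cD_0=\partial_\eta$, and
\begin{equation}\label{split}
\partial_\eta\sum_{i<p}\eps^iU_i=\cD_\eps+\eps^p\cE_\eps .
\end{equation}
If $a$ and $a'$ collide for $A$, then $P(t)=E_{F_t}A$ satisfies $\cD_{1/n}P=0$.
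\end{lemma}

\begin{proof}
Put $\nabla_j=(\iota_j-t)\cdot\partial$. Let $P(t)$ be the mean of any symmetric
function of $n$ labels. Differentiating the product measure in the direction
$\iota_j-t$ shows that the conditional mean, given that the first label is $j$, is
$(1+\nabla_j/n)P$. This is the mean of a symmetric function of $n-1$ labels, so the
step can be repeated. The conditional mean given that the first $m$ labels are $a$
is therefore $\Pi_aP$, where
\[
\Pi_a=\Big(1+\frac{\eps\nabla_{a_m}}{1-(m-1)\eps}\Big)\cdots
\Big(1+\frac{\eps\nabla_{a_2}}{1-\eps}\Big)\big(1+\eps\nabla_{a_1}\big).
\]
Put $\Lambda_\eps=(\Pi_a-\Pi_{a'})/\eps$. Then
$\Lambda_\eps=\partial_\eta+O(\eps)$, and a collision gives
$\Lambda_{1/n}E_{F_t}A=0$.

We now relate $\Lambda_\eps$ to $U_\eps$. Let $P$ be any polynomial, of degree $k$
say. Let $n\ge m+k$ and $n>m$, and put $u=U_\eps P$ and
$\eps'=1/(n-m)=\eps/(1-m\eps)$. Apply the first paragraph to $u(\widehat t\,)$,
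which has mean $P$. It shows that $u((1-m\eps)\widetilde t+\eps\bar a)$ is unbiased
for $\Pi_aP$, where $\widetilde t$ is the vector of frequencies of the last $n-m$
labels. The degree of $\Pi_aP$ is at most $k$. So, by Lemma \ref{L:basic}(b),
\[
(U_{\eps'}\Pi_aP)(t)=u\big((1-m\eps)t+\eps\bar a\big)
\]
at every possible value $t$ of $\widetilde t$. Both sides have degree at most
$n-m$, so they agree for all $t$. Subtract the same identity for $a'$ and divide by
$\eps$:
\[
(U_{\eps'}\Lambda_\eps P)(t)
=\int_0^1(\partial_\eta u)\big(t+\eps(\bar a'+\theta\eta-mt)\big)\,d\theta
=(Y_\eps\partial_\eta U_\eps P)(t),
\]
where, by Taylor's formula,
\[
Y_\eps=\sum_\alpha\frac{\eps^{|\alpha|}}{\alpha!}
\Big\{\int_0^1(\bar a'+\theta\eta-mt)^\alpha\,d\theta\Big\}\partial^\alpha .
\]
For each $P$, both sides are rational in $\eps$ and agree at $\eps=1/n$ for all
large $n$. So their power series agree. A differential operator is determined by
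its action on polynomials. Hence
$U_{\eps'}\Lambda_\eps=Y_\eps\partial_\eta U_\eps$ as formal series in $\eps$ of
differential operators with polynomial coefficients.

The constant term of $Y_\eps$ is the identity, so $Y_\eps$ has an inverse in this
ring of series. With $\Gamma_\eps=Y_\eps^{-1}U_{\eps'}=\sum_i\eps^i\Gamma_i$, we
obtain
\begin{equation}\label{factor}
\partial_\eta U_\eps=\Gamma_\eps\Lambda_\eps ,
\end{equation}
and $\Gamma_0$ is the identity. Take
$\cD_\eps=(\sum_{i<p}\eps^i\Gamma_i)\Lambda_\eps$, and define $\cE_\eps$ by
(\ref{split}). By (\ref{factor}), $\cE_\eps$ has no pole at zero. The only other
possible poles are at $1/l$ with $1\le l<m$.
\end{proof}

Suppose that $a$ and $a'$ collide for $A$. Let $\Omega$ be an open subset of the
simplex on which $F_t\in\cF$, and put $b(t)=E_{F_t}A-\tau(t)$. Then
$\cD_\eps\tau=-\cD_\eps b$. Apply (\ref{split}) to $\tau$, use Lemma
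\ref{L:basic}(c), and integrate by parts against a smooth function $\varphi$ with
compact support in $\Omega$. This gives
\begin{equation}\label{weak}
\int\varphi\,\partial_\eta T_{np}(F_t)\,dt
=-\int b\,\cD_\eps^*\varphi\,dt+\eps^p\int\tau\,\cE_\eps^*\varphi\,dt ,
\end{equation}
where $*$ denotes the formal adjoint. In particular, for some integer $k_0$,
\begin{equation}\label{weakbound}
\Big|\int\varphi\,\partial_\eta T_{np}(F_t)\,dt\Big|
\le C\|\varphi\|_{C^{k_0}}\Big(\sup_\Omega|b|+n^{-p}\Big).
\end{equation}
Neither $C$ nor $k_0$ depends on the size of $A$ or on the positions of the atoms
$z_j$.

\begin{note}
For a sum estimate, a collision is a move that preserves a linear statistic, as in
Diaconis and Sturmfels (1998). In homogeneous coordinates, $\Lambda_\eps P=0$ is a
binomial differential equation of the kind studied by Gelfand {\it et al.} (1990).
The factorization (\ref{factor}) connects it with bias correction.
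\end{note}

\section{The least bias attainable with $r$ registers}

\begin{theorem}\label{T:main}
Suppose that the assumptions of Section 2 hold.

{\rm (a)} For each $r\ge0$, either $\beta_n(r)\asymp n^{-e_r}$ for an integer
$e_r\ge0$, or $\beta_n(r)=O(n^{-p})$ for every $p$, in which case we put
$e_r=\infty$. Each of these upper bounds is attained by sum estimates
{\rm(\ref{sum})}.

{\rm (b)} $R_p$ is the codimension in $\cM$ of the space of those $\nu_0$ for which
there exist $\nu_1,\ldots,\nu_{p-1}\in\cM$ with
\begin{equation}\label{chain}
\sum_{j=0}^i\int T_{i-j,F}\,d\nu_j=0\quad\mbox{for all }F\in\cF\mbox{ and }0\le i<p.
\end{equation}
With $R_0=0$, we have $e_r=\sup\{p:R_p\le r\}$.

{\rm (c)} $R_p^0$ is the codimension in $\cM$ of the space of those $\nu$ with
$\int T_{i,F}\,d\nu=0$ for all $F\in\cF$ and $0\le i<p$.
\end{theorem}

\begin{proof}
Fix $p\ge1$. Choose $w=(w_1,\ldots,w_N)$ so that $1,w_1,\ldots,w_N$ is a basis of the
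functions on $K$ that are polynomials of degree at most $p$ in $h$. Put
$\omega(F)=\int w\,dF$. The moments of $h$ of order at most $p$ are affine functions
of $\omega$. So, for $i<p$, we have $T_i(F)=G_i(\omega(F))$, where $G_i$ is analytic
on the open convex set $O=\{\omega\in\R^N:\mu(\omega)\in V\}$.

Let $Z$ be the finite dimensional space spanned by the first partial derivatives of
$G_0,\ldots,G_{p-1}$, and give it any Euclidean norm. Define
\[
G^\eps=\sum_{i<p}\eps^iG_i,\qquad J_\eps:\R^N\to Z,\qquad
J_\eps v=v\cdot\partial G^\eps .
\]
Let $s_1(\eps)\ge s_2(\eps)\ge\cdots$ be the singular values of $J_\eps$, continued
by zeros. We shall prove that for $n\ge N$
\begin{equation}\label{sandwich}
c\,s_{r+1}(1/n)-Cn^{-p}\ \le\ \beta_n(r)\ \le\ C\{s_{r+1}(1/n)+n^{-p}\}.
\end{equation}

{\it Step 1: the upper bound.} Let $\pi$ be the orthogonal projection onto the span
of the first $\min(r,N)$ right singular vectors of $J_\eps$, and put $\psi=\pi w$.
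The set $O'=\{\omega(F):\mu(F)\in B'\}$ is compact and convex. Suppose that
$\omega,\omega'\in O'$ and $\pi\omega=\pi\omega'$. Integrating along the segment
between them gives
\[
|G^\eps(\omega)-G^\eps(\omega')|\le\sup_{O'}|J_\eps(\omega-\omega')|
\le Cs_{r+1}(\eps).
\]
Let $H(y)$ be the minimum of $G^\eps$ on $\{\omega\in O':\pi\omega=y\}$, or zero if
this set is empty. Then $H$ is bounded uniformly in $n$. It is lower semicontinuous
on $\pi O'$, and so is Borel. The estimate (\ref{sum}) is within $Cs_{r+1}(\eps)$ of
$T_{np}(\hF)$ when $\hmu\in B'$. By Hoeffding's inequality, the complementary event
has exponentially small probability, uniformly on $\cF$. Now apply Lemma
\ref{L:basic}(a).

{\it Step 2: finding a collision.} We may assume that $r<N$. No nontrivial
combination of the $w_l$ is constant, so the partial derivatives of $w$ at interior
points of $K$ span $\R^N$. Choose $N$ of them that form a basis, and move each of
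the $N$ corresponding points in its coordinate direction. The inverse function
theorem gives $\delta>0$, $w_*\in\R^N$ and a continuous map
$\zeta=(\zeta_1,\ldots,\zeta_N)$ from the closed unit ball of $\R^N$ to $K^N$ with
\[
\sum_{l=1}^Nw(\zeta_l(v))=w_*+\delta v .
\]
Let $A$ use $r$ registers, and let $S$ be a subspace of $\R^N$ of dimension $r+1$.
The Borsuk--Ulam theorem says that a continuous map from the unit sphere of $S$ to
$\R^r$ takes equal values at some pair of antipodal points. So there is a unit
vector $v\in S$ with
\begin{equation}\label{BU}
\Phi_N(\zeta(v))=\Phi_N(\zeta(-v)).
\end{equation}
This use of antipodal points follows the theory of nonlinear widths of DeVore
{\it et al.} (1989).

{\it Step 3: a collision forces bias.} By Carath\'eodory's theorem there is a
finitely supported $F_*$ with $\mu(F_*)\in B^\circ$. Fix points $z_0,\ldots,z_k$ that
include its atoms and are such that $w(z_0),\ldots,w(z_k)$ affinely span $\R^N$. Let
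$L=k+2N$. Let $\Omega$ be the set of $t$ in the open simplex whose weights are within
$\rho$, in the $\ell^1$ norm, of those of $F_*$. Here $F_*$ is given weight zero on
the last $2N$ labels. If $\rho>0$ is small, then $\mu(F_t)\in B^\circ$ on $\Omega$,
wherever the last $2N$ atoms are placed.

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in
$\Omega$. For all $f\in Z$ and all positions of the last $2N$ atoms,
\begin{equation}\label{norms}
\int\chi(t)f(\omega(F_t))^2\,dt\ge c\|f\|^2,\qquad
\|\chi(t)f(\omega(F_t))\|_{C^{k_0}}\le C\|f\|.
\end{equation}
The second bound holds because $Z$ is finite dimensional and $t\mapsto\omega(F_t)$ is
affine with bounded coefficients and maps $\Omega$ into $O'$. For the first, note
that this affine map is onto $\R^N$, and so is open. A nonzero $f\in Z$ is analytic
on the connected set $O$, so the integral is positive. It is also continuous in $f$
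and in the positions of the atoms. The bound follows from the compactness of
$K^{2N}$ and of the unit sphere of $Z$.

Now take the last $2N$ atoms to be the entries of $\zeta(v)$ and $\zeta(-v)$, and
let $a$ and $a'$ list their labels. These lists collide, by (\ref{reg}) and
(\ref{BU}). Also $\partial_\eta\omega(F_t)=2\delta v$, so that
$\partial_\eta T_{np}(F_t)=2\delta f(\omega(F_t))$ with $f=J_\eps v$. Take
$\varphi=\chi f(\omega(F_t))$ in (\ref{weakbound}). By (\ref{norms}),
\begin{equation}\label{key}
\|J_\eps v\|\le C\Big(\sup_\Omega|b|+n^{-p}\Big)\le C\{{\rm bias}(A)+n^{-p}\}.
\end{equation}
If $S$ is spanned by the first $r+1$ right singular vectors, then
$\|J_\eps v\|\ge s_{r+1}(\eps)$. This proves (\ref{sandwich}).

{\it Step 4: the exponents.} The entries of $J_\eps$ are polynomials in $\eps$. By
the Smith normal form over the ring of convergent power series, $J_\eps$ can be made
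diagonal by multiplying it on both sides by analytic matrices invertible at
$\eps=0$. Each diagonal entry is zero or a nonnegative integer power of $\eps$. So,
as $\eps\downarrow0$, either $s_{r+1}(\eps)\asymp\eps^e$ for an integer $e$, or
$s_{r+1}(\eps)=0$. If the first case holds with $e<p$ for some $p$, then
(\ref{sandwich}) gives $\beta_n(r)\asymp n^{-e}$. Otherwise it gives
$\beta_n(r)=O(n^{-p})$ for every $p$. This proves (a).

By (\ref{sandwich}), $R_p$ is the number of diagonal entries not divisible by
$\eps^p$. The diagonal form shows that this number is the codimension in $\R^N$ of
\begin{equation}\label{Kp}
\cK_p=\{v(0):\ v(\eps)\mbox{ is a polynomial with values in }\R^N,\
J_\eps v(\eps)=O(\eps^p)\}.
\end{equation}
The map $\nu\mapsto\int w\,d\nu$ takes $\cM$ onto $\R^N$. By Step 3, the set
$\{\omega(F):F\in\cF\}$ has nonempty interior. So, by analyticity, (\ref{chain}) is
the condition in (\ref{Kp}) for $v(\eps)=\sum_j\eps^j\int w\,d\nu_j$. This proves (b).

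Finally, let $S_0$ be the orthogonal complement of
$\{v:v\cdot\partial G_i=0\mbox{ for all }i<p\}$. Its dimension is the codimension in
(c). Step 1, with $\pi$ the projection onto $S_0$, shows that $R_p^0\le\dim S_0$.
Suppose that $r<\dim S_0$ and that $\Phi_N$ does not depend on $n$. Step 2 with
$S\subset S_0$ gives a vector $v$ that does not depend on $n$. Then $J_\eps v$ is a
nonzero polynomial in $\eps$ of degree less than $p$. By (\ref{key}),
${\rm bias}(A)\ge cn^{1-p}$ for large $n$. This proves (c).
\end{proof}

\begin{note}
If $r\ge R_p$, the estimate in Step 1 is within $O(n^{-p})$ of $T_{np}(\hF)$ outside
an event of exponentially small probability. So the saving in memory is not paid
for by a larger asymptotic variance.
\end{note}

\begin{note}\label{N:local}
The lower bound is local. It uses only finitely supported distributions in an
arbitrarily small total variation ball about any finitely supported $F_*$ with
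$\mu(F_*)\in B^\circ$. It follows that $R_p$ registers are needed even if bias
$O(n^{-p})$ is required only for each fixed $F$, as in WN.

To see this, let $A_n$ use $r<R_p$ registers. Under total variation, the discrete $F$
with $\mu(F)\in B^\circ$ form an open subset of a complete metric space, and the
finitely supported ones are dense in it. The relatively closed sets
\[
\{F:\ |E_FA_n-T(F)|\le kn^{-p}\mbox{ for all }n\ge k\},\qquad k=1,2,\ldots,
\]
have empty interior, by the local bound. By Baire's theorem, a dense set of discrete
$F$ lies in none of them.

If $A$ is continuous, then its bias is weakly continuous in $F$. The lower bound in
(\ref{sandwich}) then also holds for the supremum over those $F\in\cF$ with smooth
densities.
\end{note}

\begin{note}
Neither continuity nor symmetry can be dropped. Without continuity, one register can
store the whole sample. Without symmetry, $d+1$ registers give any order $p$. Cut
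$g$ off smoothly outside $B'$, and keep the running sum of $h$ in $d$ registers. In
the last register, accumulate the plug-in estimates from the first
$\lfloor jn/p\rfloor$ observations, $1\le j\le p$, with the extrapolation weights of
Schucany {\it et al.} (1971). The result depends on the order of the data. Averaging
over all orders keeps its bias and cannot increase its variance, but Theorem
\ref{T:main} then applies.
\end{note}

\begin{note}\label{N:k}
The lower bounds apply to each of several independent samples. Fix the other
distributions and average the estimate over the other samples. This gives a one
sample estimate with the same bias and the same registers.
\end{note}

\section{Functions of one mean}

In this section $K$ is an interval, $h(x)=x$ and $m_k=\int x^k\,dF$. We call $g$ an
{\it exponential polynomial} if it is a finite sum $\sum_lP_l(\mu)e^{\lambda_l\mu}$,
where the $P_l$ are nonzero polynomials and the {\it frequencies} $\lambda_l$ are
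distinct complex numbers. These are the solutions of homogeneous linear
differential equations with constant coefficients.

\begin{theorem}\label{T:one}
Suppose that $g$ is not a polynomial. Then $R_p^0=p$ and $r\le e_r\le2r$. More
precisely:

{\rm (a)} if $g$ is not an exponential polynomial, then $e_r=r$;

{\rm (b)} if $g$ is an exponential polynomial with $D$ nonzero frequencies, then
$e_r\le r+\lfloor r/D\rfloor$;

{\rm (c)} equality holds in {\rm (b)} if
$g(\mu)=\gamma_0+\sum_{l=1}^D\gamma_le^{\lambda_l\mu}$ with constant $\gamma_l$.
\end{theorem}

We use the following lemma, proved in Appendix B. In it, $q(\eps,\theta)$ denotes a
real polynomial, and $g_\eps'=\partial g_\eps$.

\begin{lemma}\label{L:exp}
Let $j\ge1$.

{\rm (a)} If $g$ is an exponential polynomial and $q(\eps,\partial)g_\eps'=O(\eps^j)$,
then $(\theta-\lambda)^j$ divides $q(0,\theta)$ for every nonzero frequency $\lambda$.

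{\rm (b)} If $g$ is as in Theorem {\rm\ref{T:one}(c)}, then
$q(\eps,\partial)g_\eps'=O(\eps^j)$ for some $q$ such that $q(\eps,\theta)$ and
$q(0,\theta)$ both have degree $jD$ in $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:one}]
Take $w=(x,\ldots,x^p)$. Then $R_p\le R_p^0\le N=p$, so $e_r\ge r$. Number the
coordinates of $v\in\R^p$ from $0$ to $p-1$, and multiply coordinate $k$ by
$(-1)^k/(k+1)$. The operator $\cQ_F$ in (\ref{der}) does not change the first nonzero
term of a series. So
\begin{equation}\label{crit}
J_\eps v(\eps)=O(\eps^p)\quad\mbox{if and only if}\quad
\sum_{k=0}^{p-1}v_k(\eps)\,\eps^k\partial^kg_\eps'=O(\eps^p).
\end{equation}
If a constant $v\ne0$ satisfied this, with first nonzero coordinate $k$, we would have
$g^{(k+1)}=0$. Hence $R_p^0=p$.

Now let $p=r+j$ with $j\ge1$, and suppose that $e_r\ge p$. Then $\cK_p$ has
codimension at most $r$. So some $v(\eps)$ satisfying (\ref{crit}) has $v_k(0)\ne0$ for
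some $k\le r$. Write $\sum_iv_i(\eps)\eps^i\theta^i=\eps^lq(\eps,\theta)$ with
$q(0,\cdot)\ne0$. Then $l\le r$. Also $\deg q(0,\cdot)\le l$, because the coefficient
of $\theta^i$ on the left is divisible by $\eps^i$. Thus
\[
q(\eps,\partial)g_\eps'=O(\eps^j),\qquad q(0,\cdot)\ne0,\qquad \deg q(0,\cdot)\le r.
\]
The constant term gives $q(0,\partial)g'=0$, so $g$ is an exponential polynomial.
This proves (a). Lemma \ref{L:exp}(a) then gives $jD\le r$, which proves (b).

For (c), let $j=\lfloor r/D\rfloor$, which we may assume positive, and let $p=r+j$.
Take $q$ from Lemma \ref{L:exp}(b). For $r\le k<p$, the polynomial
$\eps^k\theta^{k-jD}q(\eps,\theta)$ has the form $\sum_{i\le k}v_i(\eps)\eps^i\theta^i$,
where $v(0)$ is a nonzero multiple of the unit vector numbered $k$. It satisfies
(\ref{crit}), since $k+j\ge p$. So $\cK_p$ has codimension at most $r$, and
$e_r\ge p$.
\end{proof}

For exponential polynomials not covered by (c), we do not have a closed form for
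$e_r$. It can be computed for each $r$ from Theorem \ref{T:main}(b).

We next keep the summary used by WN and ask for the best constant.

\begin{theorem}\label{T:const}
Let $K=[0,1]$, let $B\subset[0,1]$ be an interval, and let $p\ge1$. Let $\beta^*_n(p)$
be the infimum of ${\rm bias}(A)$ over all bounded Borel functions $A$ of the first
$p$ sample moments. Then
\[
\lim_{n\to\infty}n^p\beta_n^*(p)=\max_{\mu\in B}\Delta(\mu),\qquad
\Delta(\mu)=\frac{\mu(1-\mu)\,|g^{(p+1)}(\mu)|}{2^{2p-1}(p+1)} .
\]
\end{theorem}

\begin{proof}
We use the following facts about moments on $[0,1]$; see Skibinsky (1967) and Chapter
1 of Dette and Studden (1997). Let $\pi_i$ be the relative position of $m_i$ in the
interval of its possible values given $m_1,\ldots,m_{i-1}$, so that $\pi_1=m_1$. These
canonical moments map the interior of the moment space of order $k$ bijectively onto
$(0,1)^k$. Given an interior point $(m_1,\ldots,m_p)$, the interval of possible values
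of $m_{p+1}$ has length $\prod_{i=1}^p\pi_i(1-\pi_i)$. Given a boundary point, it has
length zero.

For given $m_1=\mu$, the greatest length is therefore $4^{1-p}\mu(1-\mu)$. By
(\ref{top}), the greatest range of $T_p$ over distributions with mean $\mu$ and with
the same first $p$ moments is $2\Delta(\mu)$.

For the upper bound, let $\overline T_p$ be $T_p$ with $m_{p+1}$ replaced by the
midpoint of its interval. This is a Borel function of $m_1,\ldots,m_p$, since the
endpoints are semicontinuous. Use $T_{np}(\hF)+n^{-p}\overline T_p(\hF)$ when
$\hmu\in B'$, and zero otherwise. When $\hmu\in B'$, this estimate is within
$n^{-p}\Delta(\hmu)$ of $T_{n,p+1}(\hF)$. By Lemma \ref{L:basic}(a) and the continuity
of $\Delta$, its bias is at most $n^{-p}\{\max_B\Delta+o(1)\}$.

For the lower bound, let $0<\gamma<2\max_B\Delta$; if there is no such $\gamma$, there
is nothing to prove. There are two interior points of the moment space of order $p+1$
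with the same first $p$ coordinates, with $m_1\in B^\circ$, and with values of $T_p$
differing by more than $\gamma$. For large $L$, both are interior to the convex hull
of the moment vectors of the points $z_j=j/L$, $0\le j\le L$. So they are the moments
of $F_{t^+}$ and $F_{t^-}$, where $t^\pm$ lie in the open simplex and
$T_p(F_{t^+})-T_p(F_{t^-})>\gamma$.

Equality of the first $p$ moments is a system of homogeneous linear equations in
$t^+-t^-$ with rational coefficients. After moving $t^+$ slightly, we may assume that
$t^+-t^-=\kappa\eta$, where $\kappa>0$ and $\eta$ is an integer solution. Put
$\eta_0=-\sum_{j\ge1}\eta_j$. The positive and negative parts of
$(\eta_0,\ldots,\eta_L)$ give two lists of labels of equal length, whose points have
equal power sums up to order $p$. These lists collide for every function of the first
$p$ sample moments.

Let $\Omega$ be the part of the open simplex where $\mu(F_t)\in B^\circ$. It contains
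the segment from $t^-$ to $t^+$. Let $\chi$ be a smooth probability density on $\R^L$
supported close to zero, and put
\[
\varphi(t)=\int_0^\kappa\chi(t-t^--\theta\eta)\,d\theta,\qquad\mbox{so that}\qquad
\partial_\eta\varphi(t)=\chi(t-t^-)-\chi(t-t^+).
\]
If the support of $\chi$ is small enough, then $\varphi$ is supported in $\Omega$, and
integration by parts gives $\int\varphi\,\partial_\eta T_p(F_t)\,dt>\gamma$. Use
(\ref{weak}) with $p+1$ in place of $p$. We have $\partial_\eta T_i(F_t)=0$ for $i<p$,
and
\[
\int|\cD^*_\eps\varphi|\,dt=\int|\partial_\eta\varphi|\,dt+O(\eps)\le2+O(\eps).
\]
Hence $\gamma n^{-p}\le\{2+O(n^{-1})\}\,{\rm bias}(A)+O(n^{-p-1})$, uniformly in $A$.
Let $n\to\infty$, and then let $\gamma$ increase to $2\max_B\Delta$.
\end{proof}

\begin{note}
The corresponding constant for $T_{np}(\hF)$ is $\sup_{\cF}|T_p|$. For $p=1$ this is
exactly twice the optimum.
\end{note}

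\section{Examples}

Most of the examples follow from one lower bound. Choose the basis $w$ of Section 4,
and degrees $k(l)$, so that for each $k\le p$ the function $1$ and the $w_l$ with
$k(l)\le k$ span the polynomials of degree at most $k$ in $h$. Let $f_l(\mu)$ be the
coefficient of $w_l$ in the function $x\mapsto(h(x)\cdot\partial)^{k(l)}g(\mu)$. Then
\begin{equation}\label{span}
\dim{\rm span}\{f_1,\ldots,f_N\}\le R_p\le R_p^0\le N .
\end{equation}
Indeed, by (\ref{der}), column $l$ of $J_\eps$ is a nonzero constant times
$\eps^{k(l)-1}\{f_l+O(\eps)\}$. So columns with linearly independent $f_l$ form a
matrix whose least singular value is at least $c\eps^{p-1}$ for small $\eps$. Now
apply (\ref{sandwich}).

\begin{example}\label{E:vec}
Let $h(x)=x\in\R^d$, as in Example 5.1 of WN, and let the $w_l$ be the monomials.
By (\ref{span}),
\begin{equation}\label{NW}
R_p\ge\dim{\rm span}\{\partial^\alpha g:\ 1\le|\alpha|\le p\}.
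\end{equation}
If these derivatives are linearly independent, then $R_p=\binom{d+p}{p}-1$. No
summary is then smaller than the set of all joint moments up to order $p$. The
dimension of a space of partial derivatives was used as a measure of complexity, for
arithmetic circuits, by Nisan and Wigderson (1997).

Equality holds in (\ref{NW}) if $g$ is homogeneous, that is, if
$\mu\cdot\partial g=\gamma g$ for a constant $\gamma$. For then $g_\eps$ is $g$ times a
scalar series. So (\ref{der}) is $O(\eps^p)$ whenever $M_k[\nu]g=0$ for $1\le k\le p$.
By Theorem \ref{T:main}(c),
$R_p^0\le\sum_{k=1}^p\dim{\rm span}\{\partial^\alpha g:|\alpha|=k\}$. These spans lie in
different eigenspaces of $\mu\cdot\partial$, so the sum equals the right side of
(\ref{NW}).
\end{example}

\begin{example}
Take $g=\mu_1/\mu_2$ on $\{\mu_2>0\}$ in Example \ref{E:vec}; compare Example 5.2 of
WN. The derivatives of order $k$ are spanned by $\mu_2^{-k}$ and $\mu_1\mu_2^{-k-1}$.
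So $R_p=2p$ and $\beta_n(r)\asymp n^{-\lfloor r/2\rfloor}$. In the same way,
$g=\mu_1\cdots\mu_d$ gives $R_p=\sum_{k=1}^p\binom dk$. Bias $O(n^{-d})$ then already
needs $2^d-1$ registers.
\end{example}

\begin{example}
Let $h(x)=(x,x^2)$ and $V=\{m_2>m_1^2\}$. Write $\mu=m_1$ and $\sigma^2=m_2-m_1^2$. Take
$w_l=x^l$ for $1\le l\le2p$, so that $k(l)=\lceil l/2\rceil$. For $T=\sigma$ (Example
5.15 of WN), $(h(x)\cdot\partial)^kg$ is the $k$th derivative at $\theta=0$ of
\[
\{\sigma^2+\theta(x^2-2\mu x)-\theta^2x^2\}^{1/2}.
\]
Up to terms of degree at most $2k-2$ in $x$, this derivative is a nonzero multiple of
$\sigma^{1-2k}(x^2-2\mu x)^k$. So $f_{2k}$ and $f_{2k-1}$ are nonzero multiples of
$\sigma^{1-2k}$ and $\mu\sigma^{1-2k}$. These functions are linearly independent, and
$R_p=2p$. In particular, every function of the sample mean, variance and skewness has
bias at least $c/n$ for large $n$.

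For $T=\mu/\sigma$ (Example 5.16 of WN), the same calculation gives nonzero multiples
of $\mu\sigma^{-1-2k}$ and of $\mu^2\sigma^{-1-2k}+\gamma_k\sigma^{1-2k}$, with constant
$\gamma_k$. Again $R_p=2p$.
\end{example}

\begin{example}
Let $h(x,y)=(x,y,x^2,xy,y^2)$, and let $T=\sigma_{12}/(\sigma_1\sigma_2)$ be the
correlation (Example 5.24 of WN). Let $V$ be the convex set on which both variances
are positive. The $w_l$ are the monomials of degrees $1$ to $2p$, so $N=p(2p+3)$. Use
$(\mu_1,\mu_2,\sigma_1,\sigma_2,\sigma_{12})$ as coordinates on $V$. Up to terms of
degree at most $2k-2$ in $(x,y)$, the function $(h\cdot\partial)^kg$ equals
$Q_k(x-\mu_1,y-\mu_2)$, where
\[
Q_k(x,y)=\frac{d^k}{d\theta^k}\,
\frac{\sigma_{12}+\theta xy}{(\sigma_1^2+\theta x^2)^{1/2}(\sigma_2^2+\theta y^2)^{1/2}}
\bigg|_{\theta=0}=\sum_{i+j=2k}q_{ij}x^iy^j .
\]
If $i$ and $j$ are even, $q_{ij}$ is a nonzero multiple of
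$\sigma_{12}\sigma_1^{-i-1}\sigma_2^{-j-1}$. If they are odd, it is a nonzero multiple
of $\sigma_1^{-i}\sigma_2^{-j}$. So all the $q_{ij}$ are linearly independent.

The function $f_l$ belonging to $x^iy^j$ is $q_{ij}$ if $i+j$ is even. If $i+j$ is odd,
it is $-(i+1)\mu_1q_{i+1,j}-(j+1)\mu_2q_{i,j+1}$. In a linear relation among the $f_l$,
setting $\mu_1=\mu_2=0$ shows that those of the first kind do not occur. The
coefficient of $\mu_1$ then shows that those of the second kind do not occur either.
Hence $R_p=p(2p+3)$. Orders $1,2,3,4$ need exactly $5,14,27,44$ registers.
\end{example}

\begin{example}
Let $T=1/\mu$ (Example 5.3 of WN) or $T=\log\mu$, with $V=(0,\infty)$. By Theorem
\ref{T:one}(a), $\beta_n(r)\asymp n^{-r}$. For $K=[0,1]$ and $B=[\alpha,1]$ with
$0<\alpha<1$, the constants in Theorem \ref{T:const} are respectively
\[
\frac{p!\,(1-\alpha)}{2^{2p-1}\alpha^{p+1}}\qquad\mbox{and}\qquad
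\frac{p!\,(1-\alpha)}{2^{2p-1}(p+1)\alpha^{p}} .
\]
Suppose that two independent samples are each reported only by size, mean and standard
deviation. By Note \ref{N:k}, every estimate of the logarithm of the ratio of their
means has worst case bias at least $cn^{-2}$ for large $n$, where $n$ is the smaller
sample size.
\end{example}

\begin{example}
Let $X$ be the logarithm of a positive variable bounded away from zero and infinity.
The geometric mean of that variable is $T=e^\mu$. By Theorem \ref{T:one}(c),
\[
\beta_n(r)\asymp n^{-2r},\qquad R_p=\lceil p/2\rceil ,
\]
whereas $R_p^0=p$. So knowing $n$ in advance halves the memory. For $r=1$, an estimate
of optimal order is
\[
e^{S}\Big(1+\frac{S^2}{2n}\Big),\qquad
S=\frac1n\sum_{l=1}^n\Big(X_l-\frac{X_l^2}{2n}\Big).
\]
Indeed it equals $e^{\hmu}\{1-\sigma^2(\hF)/(2n)\}+O(n^{-2})=T_{n2}(\hF)+O(n^{-2})$.
For $g=\sin^2\mu$ and $g=\sinh\mu$ there are two nonzero frequencies, and
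$\beta_n(r)\asymp n^{-\lfloor3r/2\rfloor}$.
\end{example}

\section*{Appendix A}

Here we prove Lemma \ref{L:basic}. By (\ref{gen}), each $T_i(F)$ is a linear
combination of finitely many derivatives of $g$ at $\mu(F)$. The coefficients are
polynomials in the moments of $h$, and do not depend on $g$.

First let $g$ be a polynomial of degree $k$. Then (\ref{gen}) is rational in $\eps$,
with denominator $\prod_{l<k}(1-l\eps)$. We claim that for $n\ge k$ its value at
$\eps=1/n$ and $F=\hF$ is the $U$-statistic for $g(\mu(F))$. By linearity it is enough
to take $g=(\theta\cdot\mu)^k$. Put $Y_l=\theta\cdot h(X_l)$. As power series in $z$,
\[
\big(\cQ_{\hF}\,e^{z\theta\cdot\mu}\big)(\hmu)
=\exp\Big\{\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\sum_{l=1}^n(zY_l/n)^j\Big\}
=\prod_{l=1}^n(1+zY_l/n).
\]
The coefficient of $z^k/k!$ shows that $(\cQ_{\hF}g)(\hmu)$ is $n^{-k}$ times the sum
of $Y_{l_1}\cdots Y_{l_k}$ over ordered lists of distinct indices. Since
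$g_\eps=n^kg/\{n(n-1)\cdots(n-k+1)\}$, the claim follows. This calculation is valid for
any bounded $h$ on any sample space.

For (a), fix $F\in\cF$. Suppose that $T_0,\ldots,T_{p-1}$ involve derivatives of order
at most $k_1$. Let $\widetilde g$ be the Taylor polynomial of $g$ at $\mu(F)$ of degree
$k_1+2p$. Its coefficients are bounded uniformly in $F$. When $\hmu\in B'$, replacing
$g$ by $\widetilde g$ changes $T_{np}(\hF)$ by $O(|\hmu-\mu(F)|^{2p})$. This has mean
$O(n^{-p})$, because $h$ is bounded. For $\widetilde g$, the truncated series
$T_{np}(\hF)$ differs from the $U$-statistic by $O(n^{-p})$, uniformly in the sample.
The $U$-statistic is uniformly bounded and has mean $\widetilde g(\mu(F))=T(F)$. The
probability that $\hmu\notin B'$ is exponentially small, uniformly on $\cF$. This
proves (a).

For (b), apply (\ref{gen}) to the sample space $\{0,\ldots,L\}$, with $h(j)=\iota_j$ and
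$g=P$. The mean is then $t$, and $M_k[F]=\sum_{j\ge1}t_j\partial_j^k$, the $t_j$ being
held fixed during differentiation. The coefficient of $\eps^i$ is a differential
operator $U_i$, with polynomial coefficients, applied to $P$. It does not raise the
degree. Unbiasedness was shown above. Uniqueness follows from the completeness of the
multinomial family.

For (c), first let $g$ be a polynomial. Then $\sum_i\eps^iT_i(F_t)$ and
$(U_\eps\tau)(t)$ are polynomials in $t$ with coefficients rational in $\eps$. For
large $n$, at $\eps=1/n$ and $t=\widehat t$, both are unbiased for $\tau(t)$. So they
agree at all values of $\widehat t$ for all large $n$, and hence identically. For
general $g$, both sides of (c) depend only on finitely many derivatives of $g$ at
$\mu(F_t)$. So $g$ may be replaced by a Taylor polynomial. \qed

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
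\setcounter{equation}{0}

Here we prove Lemma \ref{L:exp}. Checking on monomials shows that
$(\partial-\eps\mu\partial^2)\cN_\eps=\cN_\eps\partial$. Fix a complex $\lambda\ne0$ and
put $y=\cN_\eps e^{\lambda\mu}$. This is $e^{\lambda\mu}$ times a series in $\eps$ with
constant term $1$ and with coefficients polynomial in $\mu$. It satisfies
\begin{equation}\label{ode}
y'-\eps\mu y''=\lambda y .
\end{equation}

We begin with (b). Differentiating (\ref{ode}) $k$ times gives
\[
\eps\mu\,y^{(k+2)}=(1-k\eps)\,y^{(k+1)}-\lambda y^{(k)} .
\]
Apply this identity $j$ times, starting from $y^{(2j+1)}$. Each step lowers the order
of a derivative by one or two. So
\[
(\eps\mu)^jy^{(2j+1)}=q_\lambda(\eps,\partial)\,y',
\]
where $q_\lambda(\eps,\theta)$ is a polynomial in $(\lambda,\eps,\theta)$ with integer
coefficients and of degree $j$ in $\theta$. At $\eps=0$, each step multiplies the symbol
by $(\theta-\lambda)/\theta^2$. Hence $q_\lambda(0,\theta)=(\theta-\lambda)^j$.

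Take $q=\prod_{l=1}^Dq_{\lambda_l}$. It is real, because the set of frequencies of a
real function is closed under conjugation. Its factors commute, and the $l$th factor
makes the $l$th term of $g_\eps'$ equal to $O(\eps^j)$. This proves (b).

For (a), we may assume that $q(0,\cdot)\ne0$. Let $\cA$ be the ring of series
$\sum_i\eps^iu_i(\mu)$ in which $u_i$ is a complex polynomial of degree at most $i$.
With $\xi=\eps\mu$, this is the ring of formal power series in $\eps$ and $\xi$. For
$W\in\cA$, let $\overline W(\xi)$ be its residue modulo $\eps\cA$. It collects the terms
$\eps^i\mu^i$. Differentiation with respect to $\mu$ maps $\cA$ into $\eps\cA$.

By (\ref{ode}), the series $\kappa=y'/y$ satisfies
$\kappa=\lambda+\eps\mu(\kappa'+\kappa^2)$. Induction on the power of $\eps$ shows that
$\kappa\in\cA$. Hence
\[
\overline\kappa=\lambda+\xi\overline\kappa^{\,2}=\lambda+\lambda^2\xi+\cdots .
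\]
For $W\in\cA$ we have $(Wy)'=(W'+\kappa W)y$. So differentiating $Wy$ multiplies the
residue $\overline W$ by $\overline\kappa$.

Let $P(\mu)e^{\lambda\mu}$ be the term of $g$ with frequency $\lambda$, where $P$ has
degree $k$ and leading coefficient $\gamma$. The operator $\mu^i\partial^i$ is a
polynomial in $\mu\partial$, so it commutes with $\cN_\eps$. Therefore
$\cN_\eps(\mu^ie^{\lambda\mu})=\lambda^{-i}\mu^iy^{(i)}$. It follows that
\[
\eps^k\,q(\eps,\partial)\,\partial\,\cN_\eps(Pe^{\lambda\mu})=Wy,\qquad W\in\cA,\qquad
\overline W=\gamma\lambda^{-k}\xi^k\,\overline\kappa^{\,k+1}\,q(0,\overline\kappa).
\]
Let $l\ge0$ be the multiplicity of $\lambda$ as a root of $q(0,\cdot)$. Since
$\lambda\ne0$, the first nonzero term of $\overline W$ has degree $k+l$. So $W$ contains
the monomial $\eps^{k+l}\mu^{k+l}$, and
$q(\eps,\partial)\partial\cN_\eps(Pe^{\lambda\mu})$ is not $O(\eps^{l+1})$.

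Each coefficient of this last series is a polynomial times $e^{\lambda\mu}$, so it
cannot be cancelled by terms with other frequencies. Thus
$q(\eps,\partial)g_\eps'=O(\eps^j)$ implies $j\le l$. This proves (a). \qed

\end{document}
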